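# A Short Convergence Proof for the Smoothing Perturbed Spectral Projected Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained convergence proof for the smoothing spectral projected gradient (SSPG) algorithm of Yu, Liu and Kong. As in their analysis, the smoothing function is continuously differentiable for positive smoothing parameter, and the spectral step is at most one. Every limit point with positive parameter is stationary. Every limit point with zero parameter is approached by a subsequence on which the scaled projected gradient tends to zero. Two examples show that the second conclusion cannot be improved to stationarity in the usual sense, and that the bound on the spectral step cannot be dropped.

**Keywords:** Constrained semismooth equations, Smoothing technique, Spectral projected gradient method, Nonmonotone line search, Global convergence

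**AMS Classification** 90C30 65K05

## 1. Introduction

Let $F:R^n\to R^n$ be locally Lipschitz continuous and let $\Omega=\{x: l\le x\le u\}$ be a bounded box. We are concerned with the problem

$$F(x)=0,\quad x\in\Omega. \tag{1}$$

Smoothing methods replace $F$ by a family $G(t,\cdot)$ with $G(0,\cdot)=F$, and many of them treat $t$ as an additional unknown [10, 11, 12]. With $w=(t,x)$ and $\Phi(w)=(t,G(t,x))$, this leads to

$$\min\ \Psi(w)=\tfrac12\|\Phi(w)\|^2,\quad w\in W=R\times\Omega. \tag{2}$$

For this problem, Yu, Liu and Kong [13] combined the perturbed direction of Tong and Zhou [12], the spectral step of [2, 3], and the nonmonotone line search of [5, 14]. Their main result [13, Theorem 3.1] states that every limit point of the iterates is stationary.

Their proof quotes two lemmas from [5, 12], assumes a compact level set, and bounds $t_k$ below by a monotone perturbation sequence. It then separates two cases according to the behavior of the step lengths. If the steps become small, it applies the mean value theorem to the last rejected step and passes to the limit in normalized directions. More recent analyses of nonmonotone methods [6, 7] need no compact level set. However, they concern unperturbed directions and an everywhere differentiable smooth term, and [6, Lemma 4.4] still argues through the rejected step and the mean value theorem.

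In this paper, we choose one trial step at the limit point itself and observe that all nearby iterates accept it. This removes the case distinction on step lengths, the rejected steps, the mean value theorem and the normalization. The descent estimate follows from one coordinatewise inequality. We need neither the compactness assumption nor the monotonicity of the perturbation, and we quote no convergence lemma.

The statement in [13] needs two clarifications.

* The spectral step must be restricted. We take $\lambda_k\le1$, as the implementation in [13] does; its Lemma 3.3 assumes $\lambda_k<1$. Without a restriction the theorem is false (Example 4.2).
* The gradient of $\Psi$ is available only for $t>0$, and there we prove stationarity in the usual sense. At a limit point with $t=0$ we prove that the scaled projected gradient tends to zero along a subsequence converging to it. This is the criterion that the proof in [13] accepts as stationarity. Stationarity in the usual sense can fail at such a point, even when $\Psi$ is quadratic (Example 4.1).

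The tools we use are known. A step that works throughout a neighborhood of a nonstationary point is a classical device for monotone Armijo methods; see Polak [9]. The comparison of nonmonotone and monotone steps appears in [1, 6], and the telescoping of reference values in [5, 6, 14]. Our coordinatewise inequality is the box case of standard monotonicity properties of projections [4]. For $t=0$ we adapt a trapping argument from Kiwiel's analysis of gradient sampling [8]. Our contribution is the resulting short proof, which also covers limit points where $\Psi$ is not differentiable, and the two examples.

Section 2 states the algorithm and estimates its direction. Section 3 proves convergence, Section 4 gives the examples, and Section 5 contains closing comments.

## 2. Preliminaries and Algorithm

Throughout, we assume that $G$ is continuously differentiable on $(0,\infty)\times U$ for some open set $U\supset\Omega$. No other property of $F$ or $G$ is used. Write $W_+=(0,\infty)\times\Omega$, and let $P_W$ be the orthogonal projection onto $W$.

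**Definition 2.1** A point $w\in W$ at which $\Psi$ is differentiable is a *stationary point* of (2) if $\nabla\Psi(w)^T(v-w)\ge0$ for all $v\in W$.

For any $\gamma>0$, this condition is equivalent to $P_W(w-\gamma\nabla\Psi(w))=w$. Fix $\eta>0$. For $w\in W_+$, define the scale

$$\gamma(w)=\Big(\max\Big\{1,\ \frac{|\partial_t\Psi(w)|}{t},\ \frac{\|\nabla\Psi(w)\|}{\eta\|\Phi(w)\|},\ \frac{\|\nabla\Psi(w)\|^2}{\eta\Psi(w)}\Big\}\Big)^{-1}$$

and the norm of the scaled projected gradient

$$r(w)=\|P_W(w-\gamma(w)\nabla\Psi(w))-w\|.$$

Since $\|\Phi(w)\|\ge t>0$, both functions are continuous on $W_+$. The zeros of $r$ are exactly the stationary points in $W_+$, and

$$0<\gamma(w)\le1,\qquad \gamma(w)\,|\partial_t\Psi(w)|\le t. \tag{3}$$

At an iterate $w_k=(t_k,x_k)$ we write $g_k=\nabla\Psi(w_k)$, $\gamma_k=\gamma(w_k)$ and $r_k=r(w_k)$. Thus $r_k$ is the quantity $\|d_G^k(1)\|$ of [13].

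**Algorithm 2.1**

**Step 0.** Choose $x_0\in\Omega$, constants $\sigma,\rho,\varepsilon\in(0,1)$, $0<\eta_{\min}<\eta_{\max}<1$, and $\delta,\alpha,\bar t>0$ with $\alpha\bar t<1$. Choose a positive summable sequence $\{\varepsilon_k\}$. Put $\bar w=(\bar t,0)$, $w_0=(\bar t,x_0)$, $C_0=\Psi(w_0)$, $Q_0=\alpha_0=1$, $\beta_{-1}=\alpha$ and $k=0$.

**Step 1.** If $r_k=0$, stop. Otherwise put $\beta_k=\min\{\beta_{k-1},\alpha r_k^2\}$.

**Step 2.** If $\alpha_k\notin[\varepsilon,1/\varepsilon]$, replace $\alpha_k$ by $\delta$. Put $\lambda_k=\min\{1/\alpha_k,\alpha_k\}$.

**Step 3.** Put $d_k=P_W(w_k-\lambda_k\gamma_kg_k+\lambda_k\beta_k\bar w)-w_k$.

**Step 4.** Let $\tau_k$ be the largest $\tau\in\{1,\rho,\rho^2,\dots\}$ such that

$$\Psi(w_k+\tau d_k)\le C_k+\varepsilon_k+\sigma\tau g_k^Td_k, \tag{4}$$

and put $w_{k+1}=w_k+\tau_kd_k$.

**Step 5.** With $s_k=w_{k+1}-w_k$, put $\alpha_{k+1}=s_k^T(g_{k+1}-g_k)/\|s_k\|^2$. Choose $\eta_k\in[\eta_{\min},\eta_{\max}]$ and put

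$$Q_{k+1}=\eta_kQ_k+1,\qquad C_{k+1}=\Big(1-\frac1{Q_{k+1}}\Big)(C_k+\varepsilon_k)+\frac{\Psi(w_{k+1})}{Q_{k+1}}. \tag{5}$$

Increase $k$ by one and return to Step 1.

**Remark 2.1** This is the algorithm of [13] in the form that its proofs use. We have corrected three misprints.

* The minimum is missing from the printed definition of $\gamma_k$.
* The stopping test and the recursion for $\beta_k$ are printed with $d_G^0(1)$ in place of $d_G^k(1)$.
* Formula (5) of [13] omits the factor $\gamma_k$ of the gradient and the factor $\lambda_k$ of the perturbation. Both appear when the direction is expanded in the proof of [13, Lemma 3.3].

Step 2 includes the rule of [13, Section 4] that a spectral step greater than one is replaced by its reciprocal.

With $\lambda_{\min}=\min\{\varepsilon,\delta,1/\delta\}$, Steps 1 and 2 give

$$\lambda_{\min}\le\lambda_k\le1,\qquad 0<\beta_k\le\alpha\min\{1,r_k^2\}\le\alpha r_k. \tag{6}$$

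The next lemma contains all that we need about the direction. Part (a) is a form of the descent estimate that [13] quotes from [12].

**Lemma 2.1** Let $w_k\in W_+$ and $r_k>0$, and put $c=\lambda_{\min}(1-\alpha\bar t)$. Then

(a) $g_k^Td_k\le-c\,r_k^2$;

(b) $\|d_k\|\le2r_k\le 2\|g_k\|$;

(c) for $0<\tau\le1$, the point $w_k+\tau d_k$ lies in $W_+$ and its $t$-coordinate exceeds $(1-\tau)t_k$.

**Proof.** We drop the index $k$. Put $p=P_W(w-\gamma g)-w$ and $q=P_W(w-\lambda\gamma g)-w$. Then $\|p\|=r$. As $t$ is unconstrained in $W$, we have $p_t=-\gamma g_t$ and $d=q+\lambda\beta\bar w$.

In coordinate $i$, both $p$ and $q$ move in the direction of $-g_i$. If $b_i\in[0,\infty]$ is the distance to the bound in that direction, then $|p_i|=\min\{\gamma|g_i|,b_i\}$ and $|q_i|=\min\{\lambda\gamma|g_i|,b_i\}$. Since $\lambda\le1$,

$$\lambda|p_i|\le|q_i|\le|p_i|\le\gamma|g_i|. \tag{7}$$

By (6) and (7),

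$$\gamma g^Td=-\sum_i\gamma|g_i||q_i|-\lambda\beta\bar t\,p_t\le-\lambda r^2+\lambda\alpha\bar t\,r^2\le-c\,r^2 .$$

This proves (a), because $0<\gamma\le1$. The same inequalities give $\|d\|\le r+\alpha\bar t\,r\le2r$ and $r\le\|g\|$, which is (b). Finally, $d_t=\lambda(\beta\bar t-\gamma g_t)>-t$ by (3). Together with the convexity of $W$, this proves (c). ∎

## 3. Global convergence

We first sum the decrease produced by the line search.

**Lemma 3.1** Algorithm 2.1 is well defined. Its iterates satisfy $w_k\in W_+$ and $\Psi(w_k)\le C_k$, and

$$\sum_k\tau_kr_k^2<\infty. \tag{8}$$

**Proof.** Put $\theta=1-\eta_{\max}$. Suppose that $w_k\in W_+$, $\Psi(w_k)\le C_k$ and $1\le Q_k\le1/\theta$, as is true for $k=0$, and that $r_k>0$. Since $\varepsilon_k>0$, the test (4) holds for all small $\tau$ by continuity. Lemma 2.1 gives $w_{k+1}\in W_+$, $s_k\ne0$ and

$$\Psi(w_{k+1})\le C_k+\varepsilon_k-\sigma c\,\tau_kr_k^2 .$$

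Also $1\le Q_{k+1}\le\eta_{\max}/\theta+1=1/\theta$. Hence the average (5) gives weight at least $\theta$ to its smaller term $\Psi(w_{k+1})$, and

$$\Psi(w_{k+1})\le C_{k+1}\le C_k+\varepsilon_k-\theta\sigma c\,\tau_kr_k^2 .$$

This completes the induction. Summing over $k$ and using $C_k\ge0$ gives (8). ∎

We can now prove the convergence theorem.

**Theorem 3.1** Let $G$ be continuously differentiable for $t>0$, and let $\{w_k\}$ be an infinite sequence generated by Algorithm 2.1, in which $\lambda_k\le1$. Let $w^*=(t^*,x^*)$ be any limit point of $\{w_k\}$.

(i) If $t^*>0$, then $w^*$ is a stationary point of (2).

(ii) If $t^*=0$, then $r_k\to0$ along a subsequence converging to $w^*$.

**Proof.** (i) If $w^*$ is not stationary, then $r_k\ge\mu>0$ along a subsequence converging to $w^*$. By Lemma 2.1(b) we may assume that $d_k\to d^*$ along it, and Lemma 2.1(a) gives $\nabla\Psi(w^*)^Td^*<0$. Since $\sigma<1$, we can fix $\tau=\rho^j$ so small that $\Psi$ is continuous at $w^*+\tau d^*$ and

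$$\Psi(w^*+\tau d^*)<\Psi(w^*)+\sigma\tau\nabla\Psi(w^*)^Td^* .$$

By continuity, this inequality holds with $(w_k,d_k)$ in place of $(w^*,d^*)$ for all large $k$ in the subsequence. As $\Psi(w_k)\le C_k$, the step $\tau$ passes the test (4), so $\tau_k\ge\tau$. Thus $\tau_kr_k^2\ge\tau\mu^2$ infinitely often, contrary to (8).

(ii) Suppose that no such subsequence exists. Since every $r_k$ is positive,

$$\mu=\inf_k\max\{\|w_k-w^*\|,\,r_k\}>0 .$$

As $w^*$ is a limit point and (8) holds, there is an index $m$ with

$$\|w_m-w^*\|+\frac2\mu\sum_{k\ge m}\tau_kr_k^2<\mu. \tag{9}$$

Whenever $\|w_k-w^*\|<\mu$ we have $r_k\ge\mu$, and so $\|w_{k+1}-w_k\|\le2\tau_kr_k\le\frac2\mu\tau_kr_k^2$. By (9) and induction, $\|w_k-w^*\|<\mu$ for all $k\ge m$. Hence $r_k\ge\mu$ for all $k\ge m$, and (9) yields $\sum_{k\ge m}\tau_k<\frac12$. Now Lemma 2.1(c) gives, for all $k>m$,

$$t_k\ge t_m\prod_{j=m}^{k-1}(1-\tau_j)\ge t_m\Big(1-\sum_{j\ge m}\tau_j\Big)>\frac{t_m}2>0 .$$

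This contradicts $t^*=0$. ∎

**Remark 3.1** Limit points always exist, since $\Omega$ is bounded and $t_k^2\le2C_k\le2(C_0+\sum_j\varepsilon_j)$. The proof in [13] tacitly uses continuous differentiability of $\Psi$ near $w^*$. Whenever this holds, even with $t^*=0$, the contradiction obtained in (i) shows that $r_k\to0$ along *every* subsequence converging to $w^*$.

## 4. Test examples

This section shows that both clarifications made in the Introduction are necessary. It is not needed for the proof of Theorem 3.1. We use the values $\alpha=0.5$, $\bar t=0.9$, $\eta=0.9$ and $\sigma=0.001$ from the experiments in [13].

**Example 4.1** (A limit point with $t^*=0$ need not satisfy Definition 2.1.) Let $n=1$, $F(x)=x$ and $G(t,x)=x+t$. Then $\Psi$ is a strictly convex quadratic with $\nabla\Psi=(2t+x,\ t+x)$.

If $\Omega=[1,2]$, then $\partial_t\Psi\ge1$ at every point of $W$ with $t\ge0$. So no version of the algorithm that keeps $t_k>0$ can have a stationary limit point, however the misprints in Remark 2.1 are resolved.

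Algorithm 2.1 can fail in this way even when (1) is solvable. Take $\Omega=[0,4]$ and $x_0=4$. On $W_+$ we have $0<\partial_x\Psi<\partial_t\Psi$, so the algorithm never stops. With $a_k=\gamma_k\partial_t\Psi(w_k)$ we get $r_k\le\sqrt2\,a_k$, and (6) gives $\beta_k\bar t\le0.45\sqrt2\,a_k\le\frac23a_k$. Therefore

$$t_k-t_{k+1}\ge\tfrac13\tau_k\lambda_ka_k,\qquad 0\le x_k-x_{k+1}\le\tau_k\lambda_ka_k .$$

Both coordinates decrease, and $x_0-x_k\le3(t_0-t_k)<2.7$. Hence $w_k$ converges to a point with $x^*\ge1.3$, whereas the only stationary point of (2) is $(0,0)$. By Theorem 3.1(i), $t^*=0$. Here $r_k\to0$ only because $\gamma_k\to0$.

**Example 4.2** (The bound on $\lambda_k$ cannot be dropped.) Use $\lambda_k=1/\alpha_k$ in Step 2. Let $\Omega=[0,3]$, and let $G$ be a smooth function equal to $(4000+t/5+2x-t^2)^{1/2}$ near $[0,60]\times\Omega$, with $F=G(0,\cdot)$. On that rectangle $\Psi=2000+t/10+x$, and $\gamma=1$ when $t\ge0.1$. Take $x_0=3$, $\delta=0.01$, $\eta_{\max}=0.1$ and $\varepsilon_k=2^{-k-2}$.

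Put $e_k=C_k+\varepsilon_k-\Psi(w_k)$ and $\Delta_k=\Psi(w_{k+1})-\Psi(w_k)$. Since $1-1/Q_{k+1}\le\eta_{\max}$, formula (5) gives

$$|e_{k+1}-\varepsilon_{k+1}|\le0.1\,|e_k-\Delta_k|. \tag{10}$$

We claim that $w_k\in[1,19]\times[1,2]$ and $0<e_k\le2\varepsilon_k$ for all $k\ge1$. The first step gives $w_1=(1.25,2)$ and $\Delta_0=-0.965$. Since $e_0=0.25$, the claim for $k=1$ follows from (10).

Suppose that the claim holds up to $k$. The gradient is constant on the rectangle, so $\alpha_k$ is reset to $\delta$ and $\lambda_k=100$. Also $r_j>1$ for $j\le k$, so $\beta_k=0.5$. Thus $d_k=(35,-x_k)$ and $g_k^Td_k\ge1.5$. All trial points lie in the rectangle, and (4) reads $(1-\sigma)\tau g_k^Td_k\le e_k$. The line search therefore ends with $\tau_k\le e_k$ and $0<\Delta_k\le2e_k$. By (10), $|e_{k+1}-\varepsilon_{k+1}|\le0.4\,\varepsilon_{k+1}$. Moreover $\sum_{j=1}^k\tau_j\le2\sum_{j\ge1}\varepsilon_j=\frac12$, which keeps $w_{k+1}$ in $[1,19]\times[1,2]$. This proves the claim.

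The sequence is therefore infinite, and each of its limit points has $t^*\ge1$ and is not stationary.

## 5. Final remarks

The convergence of the SSPG method with $\lambda_k\le1$ rests on the coordinatewise inequality (7) and the sum (8). The spectral formula and the recursion for $\beta_k$ enter only through (6), so Theorem 3.1 holds for any $\lambda_k$ and $\beta_k$ within those bounds.

The weaker conclusion at $t^*=0$ is caused by the scale $\gamma_k$. The argument for (7) also gives $\|P_W(w_k-g_k)-w_k\|\le r_k/\gamma_k$. Hence the unscaled projected gradient tends to zero along the subsequence in Theorem 3.1(ii) whenever $\gamma_k$ stays bounded away from zero on it.

## References

[1] M. Ahookhosh and S. Ghaderi. On efficiency of nonmonotone Armijo-type line searches. arXiv:1408.2675, 2014.

[2] J. Barzilai and J. M. Borwein. Two-point step size gradient methods. IMA J Numer Anal 1988; 8: 141-148.

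[3] E. G. Birgin, J. M. Martínez and M. Raydan. Nonmonotone spectral projected gradient methods on convex sets. SIAM J Optim 2000; 10: 1196-1211.

[4] P. H. Calamai and J. J. Moré. Projected gradient methods for linearly constrained problems. Math Program 1987; 39: 93-116.

[5] W. Cheng and D. H. Li. A derivative-free nonmonotone line search and its application to the spectral residual method. IMA J Numer Anal 2009; 29: 814-825.

[6] A. De Marchi. Proximal gradient methods beyond monotony. arXiv:2211.04827, 2022.

[7] O. P. Ferreira, M. V. Lemes and L. F. Prudente. On the inexact scaled gradient projection method. arXiv:2106.04786, 2021.

[8] K. C. Kiwiel. Convergence of the gradient sampling algorithm for nonsmooth nonconvex optimization. SIAM J Optim 2007; 18: 379-388.

[9] E. Polak. Optimization: Algorithms and Consistent Approximations. Springer, New York, 1997.

[10] L. Qi, C. Ling, X. J. Tong and G. Zhou. A smoothing projected Newton-type algorithm for semi-infinite programming. Comput Optim Appl 2009; 42: 1-30.

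[11] L. Qi, D. Sun and G. Zhou. A new look at smoothing Newton methods for nonlinear complementarity problems and box constrained variational inequalities. Math Program 2000; 87: 1-35.

[12] X. J. Tong and S. Z. Zhou. A smoothing projected Newton-type method for semismooth equations with bound constraints. J Ind Manag Optim 2005; 1: 235-250.

[13] Z. Yu, C. Liu and Y. Kong. A smoothing perturbed spectral projected gradient method for constrained semismooth equation with application. Adv Model Optim 2012; 14(3).

[14] H. Zhang and W. W. Hager. A nonmonotone line search technique and its application to unconstrained optimization. SIAM J Optim 2004; 14: 1043-1056.
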